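# A 7-Approximation for Splittable Single-Sink Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-sink buy-at-bulk asks for the cheapest way of laying cables in a weighted undirected graph so that given sources can all send their flow to one sink. The same cable types are available on every edge, and larger types are cheaper per unit of capacity. We consider the version in which the flow of a source may be split among several paths. Grandoni and Italiano approximated it within 24.92, and Grandoni and Rothvoß within 20.41. We give a randomized algorithm that runs in expected polynomial time, for any number of cable types, and whose expected cost is at most 7 times the optimum.

## 1 Introduction

Suppose that a provider must link its customers to a central office. Thick cables carry traffic more cheaply than thin ones, but only if enough traffic is gathered to fill them. The provider must therefore decide where to gather traffic, and how many times to do so on the way to the office.

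The *Single-Sink Buy-at-Bulk* problem (SSBB) models this situation. The input is an undirected graph $G=(V,E)$ with nonnegative lengths $c(e)$, a sink $r$, demands $d(v)\ge0$, and $k$ cable types. One cable of type $i$ on edge $e$ provides capacity $\mu_i$ at cost $\sigma_i c(e)$. The ratio $\delta_i=\sigma_i/\mu_i$ does not increase with the capacity. Any number of cables may be laid on an edge. We seek the cheapest installation in which all demands can be sent to $r$ at the same time. As in [9], flows are *splittable*.

Guha, Meyerson, and Munagala [11] found the first constant approximation. The constant was lowered to 216 by Talwar [14], to 76.8 by Gupta et al. [12], to 65.49 by Jothi and Raghavachari [13], and to 24.92 by Grandoni and Italiano [9]. To our knowledge, the best ratio in the literature is 20.41, due to Grandoni and Rothvoß [10].

We obtain an expected ratio below 7. As in [9,12], demand is gathered in rounds, and each round fills cables of a larger type by moving demand along a tree. We change both the trees and the choice of cable types.

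- Each tree is built mainly from small components suggested by a linear program. A random sample of the sources serves the demand that these components miss.
- The cable types are chosen by dynamic programming. This lets the analysis use a selection rule that depends on the optimum solution, whereas the rule of [9] depends only on the list of types.

The running time is a polynomial of very large degree, and we make no claim of practicality.

**Related Work.** With several sinks, tree embeddings give an $O(\log n)$ approximation [1,7]. For unsplittable SSBB, which we do not treat, [10] gives the ratio 40.82. Each of our rounds resembles single-sink rent-or-buy, for which [3,6] give the ratio 2.8. Goel and Post [8] assemble buy-at-bulk solutions from layers of rent-or-buy solutions, and choose the layers according to the rent and buy costs of the instance. Our selection rule is in that spirit. Its random shift is a standard device, used for instance in [5].

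We borrow several other tools. The aggregation step is that of [9,12]. Lemma 3 is a form of core detouring [6]; without the prices $\pi$, the same bound appears in Zhao and Xiao [15]. Our linear program adds assignment variables to the directed-component relaxation used by Byrka et al. [3]. Lemma 4 adapts the decomposition of Borchers and Du [2], and Lemma 5 adapts the analysis of component sampling in [3,4]. We prove these lemmas in the form that we need.

**Preliminaries.** Demands are nonnegative integers with $d(r)=0$, and capacities are positive integers, all written in binary. Nodes of positive demand are *sources*. After discarding dominated types we have $\mu_1<\dots<\mu_k$, $\sigma_1<\dots<\sigma_k$, and $\delta_1\ge\dots\ge\delta_k$. We assume $OPT>0$, the other case being trivial.

We work in the shortest-path metric $c(u,v)$, since a cable between $u$ and $v$ can be laid along a shortest path. We write $c(T)$ for the length of a tree, $c(v,A)$ for the distance from $v$ to a set, and $\mathrm{mst}(A)$ for the length of a minimum spanning tree on $A$. Throughout, $\varepsilon=1/2000$. We treat probabilities and logarithms as exact; polynomially many bits of precision suffice. The cost of our solution is $APX$.

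Section 2 presents the algorithm and bounds the cost of one round. Section 3 analyzes the choice of cable types, first obtaining the ratio 8.5 and then the ratio 7.

## 2 The Algorithm

A *plan* consists of cable types $i(1)<\dots<i(m)$ and trees $T_2,\dots,T_m$, each containing $r$. We say that it *starts with* $i(1)$. Set $T_{m+1}=\{r\}$ and $\pi_{m+1}=0$. For $j=m,\dots,1$, define the *prices*

$$\pi_j(v)=\min_{u\in T_{j+1}}\{\delta_{i(j)}\,c(v,u)+\pi_{j+1}(u)\}.\tag{1}$$

Note that $\pi_j(r)=0$ and $|\pi_j(u)-\pi_j(v)|\le\delta_{i(j)}c(u,v)$. The *value* of the plan is

$$\mathrm{val}=\sum_{j=2}^m\sigma_{i(j)}c(T_j)+\sum_v d(v)\pi_1(v).$$

**Lemma 1.** *Given a plan and a tree $T_1$ containing $r$ and all sources, one can compute a feasible solution of expected cost at most $\sigma_{i(1)}c(T_1)+\mathrm{val}$.*

*Proof.* At the start of round $j=1,\dots,m$, the demand that has not reached $r$ lies on $T_j$. Let $x(v)$ be the amount at $v$, and let $\mu=\mu_{i(j)}$.

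List the nodes $v\ne r$ of $T_j$ in depth-first order from $r$, and give them consecutive half-open intervals of lengths $x(v)$, starting at 0. Choose $\xi$ uniformly in $\{0,\dots,\mu-1\}$. Let $x'(v)$ be $\mu$ times the number of points of $\xi+\mu\mathbb Z$ in the interval of $v$. Then $E[x'(v)]=x(v)$.

The intervals of a subtree are consecutive, so the totals of $x$ and $x'$ on it differ by less than $\mu$. Hence one cable of type $i(j)$ on each edge of $T_j$ suffices to turn $x$ into $x'$, with the sink supplying or absorbing the difference. Each node $v$ then sends $x'(v)$ to the minimizer in (1), using full cables of type $i(j)$.

By backward induction, the full cables of rounds $j,\dots,m$ have expected cost $\sum_v x(v)\pi_j(v)$. This gives the cost bound. The sum of all the flows respects the installed capacities and has net outflow $d(v)$ at each $v\neq r$, so the solution is feasible. □

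Plans are built from the large types down to the small ones, by the following operation.

**Lemma 2.** *Fix $p\in(0,1)$ and $\lambda>0$, and let*

$$a=\ln\frac1p+2p+\frac p\lambda,\qquad b=(1+p)(1+\lambda).$$

*Given a plan that starts with $j$, and a type $i<j$, one can compute in expected polynomial time a plan that starts with $i$ and has the following property. For every tree $T^*\ni r$, its expected value exceeds the value of the given plan by at most*

$$(1+\varepsilon)\Big[a\,\sigma_j\,c(T^*)+\big(b\,\delta_i+(1-p)\delta_j\big)\sum_v d(v)\,c(v,T^*)\Big].$$

We use five settings of the parameters. The last two rows are upper bounds on $a$ and $b$. In every setting, $1-p\le0.9$.

| Setting | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p$ | 0.10 | 0.14 | 0.18 | 0.23 | 0.29 |
| $\lambda$ | 0.17 | 0.28 | 0.4235 | 0.625 | 0.96 |
| $a$ | 3.10 | 2.75 | 2.50 | 2.30 | 2.12 |
| $b$ | 1.29 | 1.46 | 1.68 | 2.00 | 2.53 |

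The SSBB algorithm stores one plan for each type $i=k,k-1,\dots,1$. The candidates for $i$ are the plan consisting of $i$ alone, and the plans obtained by applying Lemma 2 to the stored plan of each $j>i$ with each setting. A candidate of least value is stored. Finally, let $T_1$ be a minimum spanning tree on the sources and $r$. The algorithm applies Lemma 1 to the stored plan for which the bound of that lemma is smallest.

It remains to prove Lemma 2. We put type $i$ in front of the given plan, and must choose a tree $T$ for type $j$. Rescale by setting

$$w(v)=d(v)\delta_i/\sigma_j,\qquad \pi=\pi_1/\delta_i,\qquad\kappa=\delta_j/\delta_i\le1,$$

where $\pi_1$ is the first price function of the given plan. Thus $\pi$ is nonnegative and $\kappa$-Lipschitz, and $\pi(r)=0$. With $\Pi=\sum_v w(v)\pi(v)$, the value of the plan increases by $\sigma_j(\Phi(T)-\Pi)$, where

$$\Phi(T)=c(T)+\sum_v w(v)\min_{u\in T}\{c(v,u)+\pi(u)\}.$$

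A *sample at rate $\lambda$* contains $r$, and contains each other node $v$ independently with probability $1-e^{-\lambda w(v)}\le\lambda w(v)$. Let $\eta>0$ be a small constant with $1/\eta$ an integer, and let $N$ be the constant given by Lemma 4. We build $T$ in four steps.

**Sampling step:** Draw independent samples $X$ at rate $\eta$ and $S$ at rate $\lambda$.

**LP step:** A *component* $K$ is a set of at most $N$ nodes with a distinguished *head* in $K\cap X$. Let $g(v,K)=\min_{u\in K}\{(1+\lambda)c(v,u)+\pi(u)\}$. Solve the following program, in which $v$ ranges over the sources:

$$\begin{aligned}
\min\quad&\ln(1/p)\sum_K\mathrm{mst}(K)\,y_K+(1-p)\sum_{v,K}w(v)\,g(v,K)\,x_{vK}\\
\text{s.t.}\quad&\sum_Kx_{vK}=1,\qquad 0\le x_{vK}\le y_K\le1,\\
&\sum_{K:\;K\cap U\neq\emptyset,\ \mathrm{head}(K)\notin U}y_K\ge1\qquad(\emptyset\ne U\subseteq X\setminus\{r\}).
\end{aligned}$$

There are polynomially many variables, and the cut constraints can be separated by minimum-cut computations. Let $LP$ be the optimum value. The program does not depend on $S$.

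**Rounding step:** During the time interval $[0,\ln(1/p)]$, copies of each component $K$ arrive according to independent Poisson processes of rate $y_K$. Buy a minimum spanning tree on each component that arrives. Each copy of $K$ is *offered* to each source $v$ independently with probability $x_{vK}/y_K$. A source is *covered* if it receives an offer. In that case let $u(v)$ attain $g(v,K)$, where $K$ is its first offer. For every covered $v\in S$, buy the edge $v\,u(v)$.

**Connection step:** Buy a cheapest set of edges between nodes of $S\cup X$ that connects these nodes and everything bought so far. Let $T$ be a spanning tree of the result.

For the analysis, fix $T^*$. Let $h(v)$ be a node of $T^*$ nearest to $v$, and put

$$\Delta(v)=c(v,h(v)),\qquad B^*=c(T^*),\qquad R^*=\sum_v w(v)\Delta(v).$$

Take an Euler tour of the doubled tree $T^*$, starting at $r$. Order the sources by the first visit of the tour to $h(v)$, and give them consecutive intervals of lengths $w(v)$ on the real line. Let $v(\theta)$ be the owner of the point $\theta$, with $v(\theta)=r$ outside these intervals.

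Let $\tau(\theta)$ be the length of the tour up to its first visit to $h(v(\theta))$. To the left of the intervals set $\tau=0$, and to their right set $\tau=2B^*$. Since $\tau$ is nondecreasing, every real $\zeta$ satisfies

$$\int_{\mathbb R}c\big(h(v(\theta)),h(v(\theta+\zeta))\big)\,d\theta\le\int_{\mathbb R}|\tau(\theta+\zeta)-\tau(\theta)|\,d\theta=2B^*|\zeta|.\tag{2}$$

**Lemma 3.** *For any $\lambda>0$, a sample $S$ at rate $\lambda$ satisfies*

$$E\Big[\sum_v w(v)\min_{u\in S}\{c(v,u)+\pi(u)\}\Big]\le\Pi+2R^*+B^*/\lambda.$$

*This also holds with $\pi$ and $\Pi$ replaced by zero.*

*Proof.* Generate $S$ as the set of owners of the points of a Poisson process of rate $\lambda$ on $\mathbb R$. Let $\theta+\zeta$ be the Poisson point nearest to $\theta$. The law of $\zeta$ does not depend on $\theta$, and $E|\zeta|=1/(2\lambda)$. Sending $v=v(\theta)$ to $u=v(\theta+\zeta)\in S$ costs at most

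$$\Delta(v)+c(h(v),h(u))+\Delta(u)+\pi(u).$$

Take expectations and integrate over $\theta\in\mathbb R$. By translation invariance and (2), the four terms contribute at most $R^*$, $B^*/\lambda$, $R^*$, and $\Pi$. □

**Lemma 4.** *For a suitable $N$ depending only on $\eta$,*

$$E[LP]\le\ln(1/p)B^*+(1-p)\big(\Pi+(1+\lambda+\kappa)R^*\big)+O(\eta)(B^*+R^*).$$

*The hidden constant depends only on $p$ and $\lambda$.*

*Proof.* We construct a feasible solution. Take a grid of spacing $\eta$ on the line, with a uniform random shift. Call $h(v(\theta))$ a *hub* if $\theta$ is a grid point. Send each point of the line to the hub of the next grid point. By (2), the total distance from the owners to these hubs has expectation at most $R^*+\eta B^*$. By Lemma 3 at rate $\eta$,

$$E\Big[\sum_{\text{hubs }u}c(u,X)\Big]\le\frac1\eta\Big(R^*+E\sum_v w(v)c(v,X)\Big)\le\frac{3R^*+B^*/\eta}{\eta}.$$

Root $T^*$ at $r$. Attach to each hub a copy of itself, as a leaf at distance zero. For each $x\in X$, attach a copy of $x$ to $h(x)$ as a leaf. Split nodes by edges of length zero until every node has at most two children.

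Now list the hub leaves in depth-first order, and extend every $\eta^{-3}$-th one by an edge to a copy of its nearest node in $X$. Choose the cheapest of the $\eta^{-3}$ possible offsets. The leaves added as copies of nodes of $X$, in either way, are called *ports*. The length $\Lambda$ of the resulting tree satisfies

$$E[\Lambda]\le B^*+\eta R^*+\eta^2(3R^*+B^*/\eta)\le(1+\eta)B^*+4\eta R^*.$$

A node is *branching* if it has two children whose subtrees both contain a port. From each branching node, go to the left child and then descend to a port, taking the right child at every further branching node. These paths are edge-disjoint. Hence the distances from the branching nodes to $X$ sum to at most $\Lambda$.

Classify the branching nodes by their number of branching ancestors modulo $1/\eta$. For some class, the distances to $X$ sum to at most $\eta\Lambda$. Cut the tree at the nodes of this class into edge-disjoint pieces. In each of the at most two pieces containing a cut node, join that node to its nearest node in $X$. The total length is now at most $(1+2\eta)\Lambda$.

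A piece has at most $2^{1/\eta}$ *exits*, by which we mean ports and cut nodes at its lower boundary. In depth-first order, the exits split its hub leaves into at most $2^{1/\eta}+1$ runs. Each run has fewer than $\eta^{-3}$ hubs. Moreover, each extended hub lies in the same piece as its port.

Keep only the part of each piece that spans its hub copies, its ports, and its newly joined nodes of $X$. Shortcut all other nodes of degree two. The number of remaining nodes is at most a constant $N=N(\eta)$.

The pieces cover $X$ and are connected to each other through nodes of $X$. Order them so that the first contains $r$ and each later one shares a node of $X$ with an earlier one. Use $r$ and these shared nodes as heads, and set $y_K=1$ for the resulting components. The cut constraint of $U$ holds because the first piece that meets $U$ has its head outside $U$.

Let $x_{vK}$ be the fraction of the interval of $v$ that was sent to hubs whose copies lie in $K$. For $u\in K$ we have $g(v,K)\le\pi(v)+(1+\lambda+\kappa)c(v,u)$. Thus the expected objective is at most

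$$\ln(1/p)(1+2\eta)E[\Lambda]+(1-p)\big(\Pi+(1+\lambda+\kappa)(R^*+\eta B^*)\big).\qquad\square$$

**Lemma 5.** *Given $S$ and $X$, the connection step has expected cost at most $p\cdot\mathrm{mst}(S\cup X)$.*

*Proof.* The offers to a source arrive at total rate 1, so it stays uncovered with probability exactly $p$.

For $\rho\ge0$, join all pairs of nodes of $S\cup X$ at distance at most $\rho$, and call the resulting connected sets *clusters*. Suppose that $n_1$ clusters meet $X$ and $n_2$ do not. Let $n_\rho$ be the number of connected sets after we also add the edges bought in the rounding step. By Kruskal's algorithm, $\mathrm{mst}(S\cup X)=\int_0^\infty(n_1+n_2-1)\,d\rho$, and the connection step costs $\int_0^\infty(n_\rho-1)\,d\rho$.

Every component contains a node of $X$. Hence a final connected set that misses $X$ is one of the $n_2$ clusters and has no covered node. The expected number of such sets is at most $pn_2$.

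Next consider the partition of $X$ generated by the clusters and by the components that have arrived so far. Suppose that it has $\nu$ classes, and that $K$ meets $\nu_K$ of them. Summing the cut constraints of the classes not containing $r$ gives

$$\sum_Ky_K(\nu_K-1)\ge\nu-1.$$

The left side is the expected rate at which $\nu$ decreases. Therefore $E[\nu-1]$ decays at least as fast as $e^{-\text{time}}$, and ends at no more than $p(n_1-1)$. It follows that $E[n_\rho-1]\le p(n_1+n_2-1)$, and we integrate over $\rho$. □

*Proof of Lemma 2.* A source $v$ is covered with first offer $K$ with probability $(1-p)x_{vK}$. Use $u(v)$ for its term in $\Phi(T)$. The edge $v\,u(v)$ is bought only if $v\in S$, which is an independent event of probability at most $\lambda w(v)$. Hence the rounding step and the covered sources together contribute at most $E[LP]$ to $E[\Phi(T)]$.

Each uncovered source uses its best node in $S$. Coverage is independent of $S$, so by Lemma 3 these sources contribute at most $p(\Pi+2R^*+B^*/\lambda)$.

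Doubling a Steiner tree gives $\mathrm{mst}(S\cup X)\le2(B^*+\sum_{v\in S\cup X}\Delta(v))$. By Lemma 5, the connection step contributes at most $2p(B^*+(\lambda+\eta)R^*)$.

Adding these bounds and using Lemma 4, we get

$$E[\Phi(T)]-\Pi\le aB^*+\big(b+(1-p)\kappa\big)R^*+O(\eta)(B^*+R^*).$$

Choose $\eta$ small enough and multiply by $\sigma_j$. □

## 3 A Cable-Selection Rule Based on the Optimum

The dynamic program competes with every sequence of cable types. We may therefore analyze a sequence chosen with knowledge of an optimum solution.

Let $Z$ be the total length of the cables in this solution. Lay them along the interval $[0,Z]$ in order of type, so that each type used occupies one *segment*. Let $\sigma(z),\mu(z),\delta(z)$ be the data of the type at position $z$. Define

$$B(z)=Z-z,\qquad R(z)=\int_0^z\mu(z')\,dz'.$$

Then $OPT=\int_0^Z\sigma\,dz=\int_0^Z\delta\,dR$.

Call a pair $(a,b)$ *achievable* if it is coordinatewise at least a convex combination of the five pairs in the table. Let $V_i$ be the expected value of the plan stored for type $i$.

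**Lemma 6.** *For all types $i\le j$, all achievable $(a,b)$, and all $z\in[0,Z]$,*

$$V_i\le V_j+(1+\varepsilon)\big[a\,\sigma_jB(z)+(b\,\delta_i+0.9\,\delta_j)R(z)\big].$$

*Moreover, $V_i\le\delta_iR(Z)$ and $E[APX]\le V_i+2\sigma_iZ$.*

*Proof.* The case $i=j$ is trivial. By linearity we may assume that $(a,b)$ is in the table. Put $\alpha=a\sigma_j$ and $\alpha'=b\delta_i+0.9\delta_j$, and give a flow $x$ the cost $\sum_ec(e)\min\{\alpha,\alpha'x(e)\}$. By subadditivity, the flow of the optimum solution costs at most

$$\int_0^Z\min\{\alpha,\alpha'\mu(z')\}\,dz'\le\alpha B(z)+\alpha'R(z).$$

This cost is concave and nonnegative. Over all uncapacitated flows routing the demands to $r$, it is therefore minimized at an extreme flow, which is supported on a tree directed toward $r$. Flow values in this tree do not decrease toward $r$. So $r$ and the edges with $\alpha'x(e)\ge\alpha$ form a tree $T^*$, and

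$$\alpha\,c(T^*)+\alpha'\sum_vd(v)c(v,T^*)\le\alpha B(z)+\alpha'R(z).$$

The first claim now follows from Lemma 2. The other two follow from $\sum_vd(v)c(v,r)\le R(Z)$ and $c(T_1)\le2Z$. □

Let $\ell=4/5$, and define

$$H=B+R/\mu,\qquad\bar H=\mu B+R,\qquad\beta=B/H=1-R/\bar H,\qquad\omega(z)=\int_0^z\frac{dz'}{\ell H(z')}.$$

We call $\omega$ the *clock*, and put $\Omega=\omega(Z)$. Both $H$ and $\bar H$ are constant on each segment. From one segment to the next, $H$ decreases, $\bar H$ increases, and $\beta$ jumps upward. Inside a segment,

$$\ell\,d\omega=-\frac{dB}{H}=\frac{dR}{\bar H}=-d\beta,\qquad\ell B\,d\omega=\beta\,dz,\qquad\ell R\,d\omega=(1-\beta)\,dR.\tag{3}$$

Since $\beta(0)=1$ and $\beta(Z)=0$, we have $\Omega\ge1/\ell>1$. Let $s(\omega)$ be the type found at clock value $\omega$.

**Cable selection rule:** *Choose $U$ uniformly in $[0,1)$, and select the types $s(\omega)$ for $\omega\in(U+\mathbb Z)\cap(0,\Omega)$.*

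To apply Lemma 6 between two selected types, we also need a position $z$. Let $\Gamma$ be the graph of $\beta(z)$, with its jumps filled by vertical pieces. Prepend the vertical piece from $(0,0)$ to $(0,1)$, and append the one from $(Z,0)$ to $(Z,1)$.

Because $\ell<1$, the quantity $t=\omega+\beta$ increases strictly and continuously along $\Gamma$, from $0$ to $\Omega+1$. Write $B_t,R_t,\beta_t$ for the values at the point with parameter $t$.

Fix continuous functions $a(\beta),b(\beta)$ on $[0,1]$ such that $(a(\beta),b(\beta))$ is always achievable. Between the selected clock values $t-1$ and $t$, apply Lemma 6 at the point with parameter $t$, using the pair $(a(\beta_t),b(\beta_t))$.

The two ends fit the same pattern. The first selected value $t$ is at most 1, so $B_t=Z$, and $a\ge2$ pays for $T_1$. The last selected value $t$ has $t+1\ge\Omega$, so $R_{t+1}=R(Z)$, and $b\ge1$ pays for the plan with one type. Summing and averaging over $U$ gives

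$$E[APX]\le(1+\varepsilon)(I_1+I_2+0.9\,I_3),\tag{4}$$

where

$$I_1=\int_0^\Omega\sigma_{s(t)}\,a(\beta_t)B_t\,dt,\qquad I_2=\int_0^\Omega\delta_{s(t)}\,b(\beta_{t+1})R_{t+1}\,dt,\qquad I_3=\int_0^\Omega\delta_{s(t)}R_t\,dt.$$

We reduce the bounds on $I_1$ and $I_2$ to an inequality about one unit of clock. A *window* consists of a number $y^*\in(0,1]$, a positive nondecreasing step function $\hat H$ on $[0,y^*]$, and a continuous function $\hat B$ with $\hat B'=\ell\hat H$. We require that $\hat\beta=\hat B/\hat H$ satisfy $y\le\hat\beta(y)\le1$.

For a continuous function $f$ on $[0,1]$, put

$$A(y)=\int_0^yf,\qquad F(y)=yf(y)+\ell A(y).$$

Call $J\ge0$ *admissible* for $f$ if every window satisfies

$$\int_0^{y^*}\hat H\,F(\hat\beta)\,dy\le A(y^*)\hat B(y^*)+J\hat B(0).\tag{5}$$

**Lemma 7.** *Let $f_1(y)=a(y)$ and $f_2(y)=b(1-y)$, with associated functions $F_1,F_2$ and admissible numbers $J_1,J_2$. Then*

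$$I_1\le\int_0^Z\sigma\Big(\frac{F_1(\beta)}\ell+J_1\Big)dz,\qquad I_2\le\int_0^Z\sigma\Big(\frac{F_2(1-\beta)}\ell+J_2\Big)dz.$$

*Proof.* We treat $I_1$ and drop the index 1. The step function $\sigma$ is a nonnegative combination of indicators of intervals $[z_0,Z]$. So it suffices to prove, with $\omega_0=\omega(z_0)$, that

$$\int_{\omega_0}^\Omega f(\beta_t)B_t\,dt\le\frac1\ell\int_{z_0}^ZF(\beta)\,dz+JB(z_0).\tag{6}$$

Let $M=(z_M,y^*)$ be the point of $\Gamma$ with parameter $\omega_0$. Its clock value is $\omega_0-y^*$. By (3), along $\Gamma$ we have

$$f(\beta)B\,(d\omega+d\beta)=\frac{F(\beta)}\ell\,dz+d\big(A(\beta)B\big).$$

Hence the left side of (6) equals $\frac1\ell\int_{z_M}^ZF(\beta)\,dz-A(y^*)B(z_M)$. If $y^*=0$, we are done.

Otherwise, let $\hat B(y),\hat H(y)$ be the values of $B,H$ at clock $\omega_0-y$. For $y<y^*$ this point comes after $M$, so its parameter is at least $\omega_0$. This says that $\hat\beta(y)\ge y$, and we have a window. By (3), the left side of (5) is $\frac1\ell\int_{z_M}^{z_0}F(\beta)\,dz$. Thus (5) implies (6).

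For $I_2$, traverse $\Gamma$ backward. This replaces $B,H,\beta,\sigma$ by $R,\bar H,1-\beta,\delta$. It also replaces $\omega$ by $\Omega-\omega$ and $t$ by $\Omega+1-t$. All the properties used above are preserved, and $\delta\,dR=\sigma\,dz$. □

To verify (5), suppose that $P,Q$ are polynomials such that, for all $y\in[0,Y]$ and $\beta\in[0,1]$,

$$Q(y)\ge0,\qquad F(\beta)\le P'(y)\beta+\ell P(y)+(yQ(y))'.\tag{7}$$

Then $\hat HF(\hat\beta)\le(P\hat B)'+(yQ)'\hat H$. As $\hat H$ is nondecreasing, integration by parts bounds the integral of the last term by $yQ\hat H\le Q\hat B$. Therefore, for $y\le\min\{Y,y^*\}$,

$$\int_0^y\hat H\,F(\hat\beta)\le\big(P(y)+Q(y)\big)\hat B(y)-P(0)\hat B(0).\tag{8}$$

**Theorem 1.** *The algorithm of Section 2 computes a solution to splittable SSBB of expected cost at most $8.5\,OPT$.*

*Proof.* For $f\equiv1$ we have $A(y)=y$ and $F(\beta)=1.8\beta$. Take $Y=1$, $Q=\frac23(1-y)$, and $P=y-Q$. The slack in the second inequality of (7) is $\frac2{15}(1-\beta)\ge0$. By (8), $J=2/3$ is admissible. By scaling, $2f/3$ is admissible for any positive constant $f$.

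The point with parameter $t$ has clock value at most $t$. Hence (3) gives $I_3\le\frac1\ell\int_0^Z\sigma(1-\beta)\,dz$. Now take $a\equiv2.3$ and $b\equiv2$. By (4) and Lemma 7,

$$E[APX]\le(1+\varepsilon)\int_0^Z\sigma\Big(5.175\beta+5.625(1-\beta)+\tfrac23\cdot4.3\Big)dz<8.5\,OPT.\qquad\square$$

### 3.1 Adapting the Parameters

When $\beta$ is large, the length $B$ matters more than $R$, and a setting with small $a$ is preferable. When $\beta$ is small, the reverse holds. We therefore take

$$a(\beta)=3.1-1.55\beta+0.57\beta^2,\qquad b(\beta)=1.3+0.56\beta+0.75\beta^2.$$

These pairs are achievable for all $\beta\in[0,1]$. Indeed, the achievable region is defined by $a\ge2.12$, $b\ge1.29$, and the four lines through consecutive pairs of the table. The first two conditions hold. The other four ask that the following be nonnegative:

$$\begin{aligned}
17a+35b-97.85&=0.35-6.75\beta+35.94\beta^2,\\
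22a+25b-97&=3.7-20.1\beta+31.29\beta^2,\\
8a+5b-28.4&=2.9-9.6\beta+8.31\beta^2,\\
53a+18b-157.9&=29.8-72.07\beta+43.71\beta^2.
\end{aligned}$$

Each quadratic has negative discriminant. The functions of Lemma 7 are now

$$F_1(y)=5.58y-2.17y^2+0.722y^3,\qquad F_2(y)=4.698y-2.884y^2+0.95y^3.$$

Both are concave on $[0,1]$.

**Lemma 8.** *The numbers $J_1=0.97$ and $J_2=0.52$ are admissible for $f_1$ and $f_2$, respectively.*

*Proof.* We treat both cases together. Let $q_0=0.32$ for $f_1$ and $q_0=0.2$ for $f_2$. For $y\in[0,0.8]$, put $q(y)=q_0+\ell y\le1$ and define

$$P(y)=\frac{F(q(y))-F(q_0)}\ell-J,\qquad Q(y)=F(q_0)+\ell J-\frac1y\int_0^yq\,F'(q).$$

The right side of the second inequality in (7) is then the tangent to $F$ at $q(y)$. So that inequality holds by concavity. Expanding gives the following, with all entries rounded to four decimals.

| | $f_1$ | $f_2$ |
|---|---|---|
| $Q$ | $0.9509-1.3871y+0.4823y^2-0.2772y^3$ | $0.5162-1.0931y+0.8657y^2-0.3648y^3$ |
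| $Q(0.8)$ | $0.0079$ | $0.0089$ |
| $A-P-Q$ | $0.0191+0.0741y-0.0758y^2+0.0052y^3$ | $0.0038+0.0447y-0.0445y^2+0.0068y^3$ |
| $(A-P-Q)(0.8)$ | $0.0326$ | $0.0146$ |

Rounding changes each value on $[0,0.8]$ by less than $0.0002$. In both cases $Q$ is decreasing, and hence positive on $[0,0.8]$. Also $A-P-Q>0$ there, because its linear term outweighs its quadratic term. Since $P(0)=-J$, inequality (8) proves (5) when $y^*\le0.8$.

For $y\in[0.8,1]$, define

$$\tilde P(y)=A(1)-f(1)\,\frac{e^{\ell(1-y)}-1}\ell.$$

Then $\tilde P'+\ell\tilde P=F(1)$, and we claim that $f\le\tilde P'\le F'(1)$. The lower bound follows from $f(1-u)\le f(1)(1+0.8u)$ for $0\le u\le0.2$. The upper bound follows from $2.12e^{0.16}<3.406=F_1'(1)$ and $1.3e^{0.16}<1.78=F_2'(1)$.

The lower bound and $\tilde P(1)=A(1)$ give $\tilde P\le A$. The upper bound and concavity give

$$F(\beta)\le F(1)-\tilde P'(y)(1-\beta)=\tilde P'(y)\beta+\ell\tilde P(y).$$

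Thus $\hat HF(\hat\beta)\le(\tilde P\hat B)'$ on $[0.8,y^*]$.

Finally, $(A-\tilde P)(0.8)$ is less than $0.027$ for $f_1$ and less than $0.009$ for $f_2$. By the last row of the table, $(P+Q)(0.8)\le\tilde P(0.8)$. Integrating over $[0.8,y^*]$ and adding (8) at $y=0.8$ therefore yields

$$\int_0^{y^*}\hat HF(\hat\beta)\le\tilde P(y^*)\hat B(y^*)+J\hat B(0)\le A(y^*)\hat B(y^*)+J\hat B(0).\qquad\square$$

We also sharpen the bound on $I_3$. Let $\chi(\beta)=\min\{\beta,\,2\beta(1-\beta)\}$.

**Lemma 9.** *We have*

$$I_3\le\int_0^Z\sigma\Big(\frac{1-\beta}\ell-\chi(\beta)+0.2\Big)dz.$$

*Proof.* The step function $\delta$ is a nonnegative combination of indicators of intervals $[0,z_0]$, and $\delta\,dR=\sigma\,dz$. So it suffices to prove, with $\omega_0=\omega(z_0)$, that

$$\int_0^{\omega_0}R_t\,dt\le\int_0^{z_0}\Big(\frac{1-\beta}\ell-\chi(\beta)\Big)dR+0.2\,R(z_0).$$

Define $M=(z_M,y^*)$ as in Lemma 7. Let $\hat R(y),\hat\beta(y)$ be the values of $R,\beta$ at clock $\omega_0-y$. Integrate $R\,d\omega$ and $R\,d\beta$ along $\Gamma$ up to $M$. Using (3) and integration by parts, we get

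$$\begin{aligned}
\int_0^{\omega_0}R_t\,dt&=\int_0^{z_0}\frac{1-\beta}\ell\,dR-\int_0^{y^*}\hat R\,dy+y^*\hat R(y^*)-\int_0^{z_M}\beta\,dR\\
&=\int_0^{z_0}\frac{1-\beta}\ell\,dR-\int_0^{y^*}y\,|\hat R'|\,dy-\int_0^{z_M}\beta\,dR.
\end{aligned}$$

Since $\chi(\beta)\le\beta$, it remains to show that $\int_0^{y^*}(\chi(\hat\beta)-y)|\hat R'|\,dy\le0.2\,\hat R(0)$.

Put $u=\max\{0,1-2y\}$. For $y\le1/2$,

$$2\hat\beta(1-\hat\beta)-y-u(1-\hat\beta)=u\big(\hat\beta-\tfrac12\big)-2\big(\hat\beta-\tfrac12\big)^2\le u^2/8.$$

For $y>1/2$ we have $\chi(\hat\beta)<y$. So in both cases $\chi(\hat\beta)-y\le u(1-\hat\beta)+u^2/8$. By (3), $(1-\hat\beta)|\hat R'|=\ell\hat R$. Hence

$$(\chi(\hat\beta)-y)|\hat R'|\le\ell u\hat R+\frac{u^2}8|\hat R'|\le-\frac\ell4\,(u^2\hat R)'.$$

The integral is therefore at most $\frac\ell4\hat R(0)=0.2\,\hat R(0)$. □

**Theorem 2.** *The algorithm of Section 2 runs in expected polynomial time and computes a solution to splittable SSBB of expected cost at most $6.97(1+\varepsilon)\,OPT<7\,OPT$.*

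*Proof.* The algorithm applies Lemma 2 $O(k^2)$ times, which gives the running time. By (4) and Lemmas 7, 8, and 9,

$$E[APX]\le(1+\varepsilon)\int_0^Z\sigma\,\big(D(\beta)+0.97+0.52+0.18\big)\,dz,$$

where

$$\begin{aligned}
D(\beta)&=\frac{F_1(\beta)+F_2(1-\beta)+0.9(1-\beta)}\ell-0.9\chi(\beta)\\
&=4.58+3.625\beta-2.755\beta^2-0.285\beta^3-0.9\chi(\beta).
\end{aligned}$$

For $\beta\le1/2$ we have $\chi(\beta)=\beta$, so

$$D(\beta)\le4.58+2.725\beta-2.755\beta^2<5.26.$$

For $\beta\ge1/2$ we have $\chi(\beta)=2\beta(1-\beta)$. Using $\beta^3\ge1.4\beta^2-0.49\beta$, we get

$$D(\beta)\le4.58+1.96465\beta-1.354\beta^2<5.3.$$

Since $5.3+0.97+0.52+0.18=6.97$ and $\int_0^Z\sigma\,dz=OPT$, the theorem follows. □
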